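# The Exact Dimension Limit of Censored Rank Independence Screening

Claude

*Autonomous unpublished manuscript*

## Summary

Censored rank independence screening (Song et al., 2014) orders covariates by an inverse probability-of-censoring weighted Kendall's τ. Its sure screening property was established for censoring distributions with an atom at the upper end point, signals of order $n^{-\kappa}$ and $\log p=o(n^{1-2\kappa})$. We remove the condition on the censoring distribution and find the signal strength needed for sure screening, including its leading constant. Above an explicit boundary, the untruncated rank statistic places all active variables at the top of the list. Below it, every procedure fails in the worst case, even if it uses the covariates jointly and knows the event and censoring distributions. The range $\log p=o(n^{1-2\kappa})$ is attainable if and only if one integral is finite; under proportional censoring, this means a censoring rate below 75%. A data-driven threshold attains the boundary and controls false positives at every sample size.

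**Some key words:** Heavy censoring; High-dimensional survival data; Kendall's τ; Minimax lower bound; Sure screening property.

## 1. Introduction

Genomic survival studies often combine many covariates with few observed events. The breast cancer study of van Houwelingen et al. (2006), for example, measured 24885 genes on 295 patients, and 73% of the survival times were censored. Before screening such data, one would like to know how many candidates can be searched without losing the relevant ones, and how this number depends on the censoring.

Sure independence screening originates with Fan & Lv (2008), and Li et al. (2012) based it on Kendall's τ. Song et al. (2014) adapted the rank method to censored outcomes with pairwise weights of the kind used by Cheng et al. (1995). Their main theorem assumes that the censoring time has an atom at its upper end point. It bounds the probability that any of $p$ statistics has an error of order $n^{-\kappa}$ by a multiple of $pn\exp(-cn^{1-2\kappa})$.

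Other screening methods have similar guarantees, under conditions that keep the probability of remaining under observation away from zero (He et al., 2013; Zhou & Zhu, 2017; Chen et al., 2018). A recent example is Chen et al. (2026), whose bound for a version of Chatterjee's coefficient is $O\{p\exp(-cn^{1-2\kappa})\}$ with an unspecified $c$. These results give sufficient conditions only. The condition of Song et al. also excludes the uniform censoring used in their simulations.

Results that allow the censoring survival function to approach zero are mostly asymptotic and concern one statistic at a time. They include Efron (1967) on the two-sample analogue of the present statistic, Gill (1983) on the Kaplan–Meier estimator, and Fernández & Rivera (2020) on Kaplan–Meier U-statistics. The exponential inequality of Bitouzé et al. (1999), on which Song et al. (2014) and Goldberg (2019) rely, controls a weighted absolute error. It says little about the relative error of inverse weights in the tail.

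In this paper we determine the limit of rank screening for an arbitrary censoring distribution. Theorem 1 gives an exponential inequality whose constants are universal. Theorem 2 gives a data-driven threshold and the signal strength it requires. Theorem 3 shows that no procedure can succeed with a smaller signal, with the same leading constant. To our knowledge, neither the lower bound nor the exact constant was available for censored rank screening, even under the condition of Song et al.

## 2. Censored Rank Independence Screening

We observe $n\ge2$ independent copies $(X_i,V_i,\Delta_i)$ of $(X,V,\Delta)$, where $X=(X_{(1)},\dots,X_{(p)})'$, $V=\min(T,C)$ and $\Delta=I(T\le C)$. The event time $T$ has a continuous distribution function $F$, and $\bar F=1-F$. As in Song et al. (2014), the censoring time $C$ is independent of $(T,X)$. Its survival function $S(t)=\mathrm{pr}(C\ge t)$ is arbitrary, subject only to $\mathrm{pr}(\Delta=1)>0$. The covariates may have any joint distribution.

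The active set $\mathcal M_\star$ consists of those $k$ for which $\mathrm{pr}(T>t\mid X)$ depends on $X_{(k)}$, and $s=|\mathcal M_\star|\ge1$. We call $X_{(k)}$ *null* if it is independent of $T$, and write $\mathcal N$ for the set of null indices.

Let $\hat S$ be the Kaplan–Meier estimator of $S$. With $0/0=0$, define

$$
\hat\tau_k=\frac1{2n(n-1)}\sum_{i\ne j}\frac{\Delta_j}{\hat S^2(V_j)}I(V_i>V_j)\,\mathrm{sgn}(X_{ki}-X_{kj}),
$$

$$
\tau_k=\tfrac12E\big[I\{T_1>T_2,\ S(T_2)>0\}\,\mathrm{sgn}(X_{k1}-X_{k2})\big].
$$

Let $\hat\tau_0$ and $\tau_0$ be the same expressions with the sign replaced by 1. Then $\tau_0=[1-\mathrm{pr}\{S(T)=0\}^2]/4$.

For a continuous covariate, the statistic of Song et al., symmetrized as in their appendix, equals $\hat\tau_k+\hat\tau_0-1/4$. It thus differs from $\hat\tau_k$ by a shift common to all covariates. If $S(T)>0$ almost surely, then $\tau_0=1/4$ and $\tau_k$ is their parameter $\mathrm{pr}(X_{k1}>X_{k2},T_1>T_2)-1/4$. Otherwise, the order of two event times beyond the end of follow-up is never observed, and their statistic has the nonzero limit $\tau_0-1/4$ even for a null covariate. The centring used here is correct in both cases and also allows tied covariate values.

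## 3. Sure Screening Property

The conditions of Song et al. (2014) are:

A. for some $\nu>0$, $\delta_0=\mathrm{pr}(C=\nu)>0$ and $\mathrm{pr}(C>\nu)=0$;

B. $\min_{k\in\mathcal M_\star}|\tau_k|\ge c_0n^{-\kappa}$, where $c_0>0$ and $0<\kappa<1/2$.

Neither is assumed unless stated. We describe the effect of censoring by the function

$$
r(y)=\inf_{\lambda>0}\frac{y+E\psi(\lambda\Omega)}{\lambda},\qquad
\psi(a)=\log\frac{\sinh a}{a},\qquad
\Omega=\frac{\Delta\bar F(V)}{2S(V)},
\tag{1}
$$

where $y>0$ and $\psi(0)=0$. The function $r$ depends only on $F$ and $S$. It is positive, nondecreasing and concave, and tends to zero as $y\to0$.

Throughout, $K$ denotes a numerical constant that may change between occurrences. A constant with subscripts depends only on those subscripts. In particular, $F$ and $S$ may vary with $n$.

**Theorem 1.** *Let $R_n=\max(\hat\tau_0-\tau_0,0)$.*

*(i) For every $x\ge1$ and $k=0,\dots,p$,*

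$$
\mathrm{pr}\{|\hat\tau_k-\tau_k|>Kr(x/n)+R_n\}\le20e^{-x}.
$$

*If $S(T)>0$ almost surely, then $R_n=0$. In all cases $E(R_n)\le Kr(1/n)$.*

*(ii) For every nonempty $\mathcal B\subset\{0,\dots,p\}$,*

$$
E\max_{k\in\mathcal B}|\hat\tau_k-\tau_k|\le Kr\{n^{-1}\log(2|\mathcal B|)\}.
$$

*(iii) Under Condition A, for every $\epsilon>0$ and $k=0,\dots,p$,*

$$
\mathrm{pr}(|\hat\tau_k-\tau_k|>\epsilon)\le K\exp(-n\delta_0\epsilon^2/K).
$$

Part (iii) and a union bound give both conclusions of Theorem 1 of Song et al., with the centring of Section 2 and without the factor $n$. In particular, under Conditions A and B, the set $\{k:|\hat\tau_k|\ge c_0n^{-\kappa}/2\}$ contains $\mathcal M_\star$ with probability at least $1-Ks\exp(-\delta_0c_0^2n^{1-2\kappa}/K)$.

Parts (i) and (ii) require no truncation of the weights, even when $\Omega$ has infinite variance. The term $R_n$ depends on the outcomes alone, so it does not grow with the number of covariates. The case $k=0$ controls the shift between our statistic and that of Song et al.

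## 4. Selection of the important set

Following Zhao & Li (2012), we choose the threshold from a tolerated number of false positives. We calibrate it by an empirical version of (1). Let $Y_j=\sum_iI(V_i\ge V_j)$ and define

$$
\hat\Omega_j=\frac{\Delta_jY_jI(Y_j\ge2)}{2(n-1)\hat S^2(V_j)},\qquad
\hat r(y)=\inf_{\lambda>0}\frac{y+n^{-1}\sum_j\psi(\lambda\hat\Omega_j)}{\lambda}.
$$

For $0<d\le p$, select

$$
\hat{\mathcal M}_d=\big\{1\le k\le p:\ |\hat\tau_k|>\hat r\{n^{-1}\log(2p/d)\}\big\}.
$$

The threshold requires a single one-dimensional minimization.

**Theorem 2.** *(i) For every $n$, $E|\hat{\mathcal M}_d\cap\mathcal N|\le d$.*

*(ii) For $\eta,\alpha\in(0,1)$, there is a constant $K_{\eta,\alpha}$ such that $\mathrm{pr}(\mathcal M_\star\subset\hat{\mathcal M}_d)\ge1-\alpha$ whenever*

$$
\min_{k\in\mathcal M_\star}|\tau_k|\ge(1+\eta)\,r\Big\{\frac{\log(2p/d)}n\Big\}+K_{\eta,\alpha}\,r\Big\{\frac{\log(2s)}n\Big\}.
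$$

The first term cannot be reduced. By a selection rule we mean any random subset of $\{1,\dots,p\}$ computed from the data, possibly using $F$, $S$ and external randomization.

**Theorem 3.** *Let $\eta\in(0,1)$ and $1\le d<p$. For any $F$, $S$ and $n$, there are distributions $P_1,\dots,P_p$ with these event and censoring distributions such that, under $P_k$, the covariates are independent and uniform, $\mathcal M_\star=\{k\}$, all other covariates are null, and*

$$
\tau_k\ge(1-\eta)\,r\{n^{-1}\log(p/d)\}.
$$

*For these distributions, every selection rule $\tilde{\mathcal M}$ satisfies*

$$
\min_{1\le k\le p}P_k\big(\mathcal M_\star\subset\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le d\big)\le\frac{K_\eta}{\log(p/d)}.
$$

Take $d=1$ and $\eta=1/2$, and select the largest coordinate of any estimator of $(\tau_1,\dots,\tau_p)$. Theorem 3 shows that, under some $P_k$, its maximal error is at least $r(n^{-1}\log p)/4$ with probability at least $1-K/\log p$. Thus, for large $p$, Theorem 1(ii) has the optimal order for every pair $(F,S)$.

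Theorems 2 and 3 together give the exact boundary. Let $\mathcal P(\epsilon,d)$ be the class of distributions with the given $F$ and $S$ that have at most $d$ non-null covariates and satisfy $\min_{k\in\mathcal M_\star}|\tau_k|\ge\epsilon$.

**Corollary 1.** *Let $F$, $S$, $\epsilon$ and the integers $1\le d<p$ depend on $n$, with*

$$
r\{n^{-1}\log(2d)\}=o(\epsilon).
\tag{2}
$$

*(i) If $\limsup r(n^{-1}\log p)/\epsilon<1$, then the $d$ covariates with the largest $|\hat\tau_k|$ include $\mathcal M_\star$ with probability tending to one, uniformly over $\mathcal P(\epsilon,d)$.*

*(ii) If $\liminf r(n^{-1}\log p)/\epsilon>1$, then every rule that retains at most $d$ covariates satisfies $\inf_{\mathcal P(\epsilon,d)}\mathrm{pr}(\mathcal M_\star\subset\tilde{\mathcal M})\to0$.*

Condition (2) says that $d$ prespecified correlations can be estimated with an error that is small relative to the signal.

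## 5. Application to some censoring models

We now fix $F$ and $S$ and evaluate the boundary. Put

$$
\mathcal I=\int_{\{S>0\}}\frac{\bar F^2(t)}{S(t)}\,dF(t)=4E(\Omega^2).
$$

This integral also appears in the asymptotic variance of the two-sample statistic of Efron (1967). It is finite under Condition A.

**Proposition 1.** *The following hold as $y\to0$.*

*(i) We have $r^2(y)/y\to\mathcal I/6$, whether $\mathcal I$ is finite or infinite.*

*(ii) Let $S=\bar F^a$ with $a\ge0$. If $a<3$, then $\mathcal I=1/(3-a)$. If $a=3$, then $r^2(y)\sim y\log(1/y)/24$. If $a>3$, then $r(y)\sim B_ay^{2/(a+1)}$, where*

$$
\theta=\frac{a+1}{a-1},\qquad
B_a=\frac\theta2(\theta-1)^{1/\theta-1}\Big\{\frac1{a-1}\int_0^\infty\psi(u)u^{-\theta-1}du\Big\}^{1/\theta}.
$$

*(iii) Let $C$ be uniform on $[0,c]$, and let $F$ have a continuous density $f$ on $[0,c]$ with $f(c)\bar F(c)>0$. Then $r^2(y)\sim cf(c)\bar F^2(c)\,y\log(1/y)/12$.*

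Consider Condition B and the usual aim of reducing the dimension to $d=n$. Condition (2) holds in every row of Table 1. By Corollary 1, rank screening succeeds if $\limsup(\log p)/L_n<1$, and every rule fails in the worst case if $\liminf(\log p)/L_n>1$.

**Table 1.** *Critical value $L_n$ of $\log p$ for signals of size $c_0n^{-\kappa}$.*

| Censoring | $L_n$ |
|---|---|
| None | $18c_0^2n^{1-2\kappa}$ |
| Any $S$ with $\mathcal I<\infty$ | $6c_0^2n^{1-2\kappa}/\mathcal I$ |
| Uniform, as in Proposition 1(iii) | $6c_0^2n^{1-2\kappa}/\{\kappa cf(c)\bar F^2(c)\log n\}$ |
| $S=\bar F^3$ | $12c_0^2n^{1-2\kappa}/(\kappa\log n)$ |
| $S=\bar F^a$, $a>3$, $\kappa<2/(a+1)$ | $(c_0/B_a)^{(a+1)/2}\,n^{1-\kappa(a+1)/2}$ |

If $\mathcal I=\infty$, Proposition 1(i) provides $y_n=o(n^{-2\kappa})$ with $ny_n\to\infty$ and $r(y_n)\ge2c_0n^{-\kappa}$. Theorem 3 then rules out sure screening for $p=\lceil ne^{ny_n}\rceil$. Hence $\mathcal I<\infty$ is necessary and sufficient for sure screening throughout the range $\log p=o(n^{1-2\kappa})$.

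In the proportional censoring model $S=\bar F^a$ of Koziol & Green (1976), the censoring rate is $a/(1+a)$. The classical range therefore survives exactly when this rate is below 3/4. If $a>3$ and $\kappa\ge2/(a+1)$, Theorem 3 shows that screening is impossible as soon as $p/d\to\infty$.

## 6. Discussion

The bounds match because of the structure of the statistic. For a null covariate, $\hat\tau_k$ is a weighted sum of independent ranks, one for each observed event. Exponential tilting of these ranks yields its tail bound. The same tilting can be realized by a survival model with the given $F$ and $S$, and that model is least favourable.

The optimality concerns signals measured by Kendall's τ; other methods may do better in a specified regression model. The exact constant requires (2), and it requires all but $d$ covariates to be null. Without (2), Theorems 2 and 3 still agree up to a constant factor when $d\le p^{1/2}$. When many inactive covariates are associated with $T$, Theorem 1 continues to apply. We have not treated covariate-dependent censoring or studied the threshold numerically.

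## Appendix

### Proof of the sure screening property

We use counting process martingales in the manner of Gill (1983), after a change of time that makes the observed times exponential.

*Change of time.* Write $\bar F_V(t)=\mathrm{pr}(V>t)$. With independent uniform variables $\zeta_i$, put

$$
e^{-Z_i}=\bar F_V(V_i)+\zeta_i\{\bar F_V(V_i-)-\bar F_V(V_i)\}.
$$

Then $Z_i$ is standard exponential and $V_i=t(Z_i)$ almost surely, where $t(z)=\inf\{t:\bar F_V(t)\le e^{-z}\}$. Since $F$ is continuous, this construction only breaks ties among censored observations. Define

$$
q(z)=\mathrm{pr}(\Delta=1\mid Z=z),\qquad G(z)=\exp\Big(-2\int_0^zq\Big),\qquad \omega(z)=e^zG(z)/2 .
$$

On $\{\Delta=1\}$ we have $e^{-Z}=\bar F(V)S(V)$ almost surely. Consequently,

$$
\int_0^zq=E\{\Delta e^ZI(Z\le z)\}=\int_0^{t(z)}\frac{dF}{\bar F}.
$$

It follows that $G(z)=\bar F^2\{t(z)\}$ and $\Omega=\Delta\omega(Z)$.

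Fix $k$ and write $U_i=X_{ki}$, with $U_i=Z_i$ when $k=0$. Let $Y(z)=\sum_iI(Z_i\ge z)$. From now on $Y_j=Y(Z_j)$, which agrees with Section 4 when $\Delta_j=1$. The $Y_j$ are distinct integers. With $a_z(u)=E\{\mathrm{sgn}(U-u)\mid Z>z\}$, independent censoring gives

$$
\tau_k=E\{\Omega a_Z(U)\},\qquad \hat\tau_k=\sum_jw_j\xi_j,
$$

where

$$
w_j=\frac{\Delta_j(Y_j-1)}{2n(n-1)\hat S^2(V_j)},\qquad
\xi_j=\frac1{Y_j-1}\sum_{i:Z_i>Z_j}\mathrm{sgn}(U_i-U_j).
$$

*Martingale weights.* Let $N(dz,d\delta,du)$ be the counting measure of the points $(Z_i,\Delta_i,U_i)$. We use the filtration in which $(\Delta_i,U_i)$ is revealed at time $Z_i$. The compensator of $N$ is $\tilde N=Y(z)\,dz\,\Pi_z(d\delta,du)$, where $\Pi_z$ is the law of $(\Delta,U)$ given $Z=z$. Put $M=N-\tilde N$, and interpret $1/Y(z)$ as zero when $Y(z)=0$. Define

$$
\hat G(z)=I\{Y(z+)\ge2\}\prod_{Z_j\le z}\Big(1-\frac{2\Delta_j}{Y_j}\Big),\qquad
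Q=\frac{\hat G}{G},\qquad
\tilde w_j=\frac{\Delta_j\hat G(Z_j-)}{2Y_j}.
$$

We claim that

$$
(1-1/Y_j)\tilde w_j\le w_j\le\tilde w_j,\qquad
\sum_{j:Z_j>z}\tilde w_j\le\hat G(z)/4 .
\tag{A1}
$$

The second statement follows by telescoping. For the first, if $\Delta_j=1$, then $\hat S(V_j)=\prod_{Z_i<Z_j}(1-1/Y_i)^{1-\Delta_i}$. The running value of $Y(Y-1)/\{n(n-1)\hat S^2\}$ starts at 1. When a subject leaves a risk set of size $l\ge3$, it is multiplied by $1-2/l$ for an event and by $1-(l-1)^{-2}$ for a censoring. Since $\prod_{l\ge m}(1-l^{-2})=1-1/m$, the claim follows for $Y_j\ge2$. Both weights vanish when $Y_j=1$.

The process $Q$ satisfies

$$
dQ(z)=-\frac{2Q(z-)}{Y(z)}\int_{\delta,u}\delta\,M(dz,d\delta,du),
\tag{A2}
$$

apart from a possible extra downward jump when $Y$ falls from 2 to 1. It is bounded on compact intervals, so it is a supermartingale and $EQ(z)\le1$. Taking compensators, for measurable $g\ge0$ we obtain

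$$
E\sum_jg(Z_j)\tilde w_j=\tfrac12\int g(z)\,E\{Q(z-)\}\,G(z)q(z)\,dz\le E\{g(Z)\Omega\}.
\tag{A3}
$$

We need four lemmas.

**Lemma 1** (van de Geer, 1995, Lemma 2.1). *Let $L$ be a locally square-integrable martingale with $L(0)=0$ and jumps bounded in absolute value by $b$. For $a,v>0$,*

$$
\mathrm{pr}\{L(z)\ge a\text{ and }\langle L\rangle(z)\le v\text{ for some }z\}\le\exp[-a^2/\{2(v+ab)\}].
$$

For a predictable $h$, apply this to $\pm\int hI(|h|\le b)\,dM$. It gives

$$
\mathrm{pr}\Big\{\sup|h|\le b,\ \int h^2d\tilde N\le v,\ \sup_z\Big|\int_{(0,z]}h\,dM\Big|>(2vx)^{1/2}+2bx\Big\}\le2e^{-x}.
\tag{A4}
$$

**Lemma 2.** *Let $\ell(a)=a\psi'(a)-\psi(a)$. The infimum in (1) is attained at the unique $\lambda_y$ with $E\ell(\lambda_y\Omega)=y$, and $r(y)=E\{\Omega\psi'(\lambda_y\Omega)\}$. Both $\lambda_y$ and $r(y)$ tend to zero with $y$. The function $r$ is concave and subadditive, and $r(y)/y$ is nonincreasing. With $b=1/\lambda_y$ and $v=E\{\min(\Omega,b)^2\}$,*

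$$
by\le r(y),\qquad vy\le7r^2(y),\qquad E\{\Omega I(\Omega>b)\}\le7r(y).
\tag{A5}
$$

*Proof.* The function $\psi$ is the cumulant generating function of the uniform law on $[-1,1]$. Thus $0\le\psi'\le1$ on $[0,\infty)$, and $\ell'(a)=a\psi''(a)>0$ for $a>0$. Moreover, $\ell(a)=\log(2a)-1+o(1)$ as $a\to\infty$.

Since $E\Omega=\tau_0\in(0,1/4]$, we may differentiate under the expectation. The ratio in (1) has derivative $\{E\ell(\lambda\Omega)-y\}/\lambda^2$, which gives the assertions about $\lambda_y$ and the formula for $r(y)$. Dominated convergence gives $r(0+)=0$. As an infimum of affine functions, $r$ is concave; subadditivity and the monotonicity of $r(y)/y$ follow.

The expansion $\psi(a)=\sum_{l\ge1}\log\{1+a^2/(\pi l)^2\}$ shows that $\psi(a)/a^2$ decreases, and convexity shows that $\psi(a)/a$ increases. As $\psi(1)>1/7$, we have $\psi(a)\ge\min(a^2,a)/7$. Therefore $r(y)\ge by+E\min(\Omega^2/b,\Omega)/7$, which implies (A5). □

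For $m>0$, write $z_m=\log(n/m)$, so that $\mathrm{pr}(Z>z_m)\le m/n$.

**Lemma 3.** *Let $0<m\le n$ and $0<\eta\le1/2$. With probability at least $1-4\exp(-\eta^2m/144)$,*

$$
|e^zY(z)/n-1|\le\eta,\qquad Q(z)\le1+\eta\qquad(0\le z\le z_m).
\tag{A6}
$$

*Proof.* The process $e^zY(z+)$ is a martingale, and $Y(z_m+)$ is binomial with mean $m$. Apply Doob's inequality to exponentials of this martingale and use the binomial Chernoff bounds. The first inequality in (A6) then fails with probability at most $2\exp(-\eta^2m/3)$.

When it holds, $Q(z)\le\exp(-\int_{(0,z]}h\,dM)$ for $z\le z_m$, where $h=2\delta I(z\le z_m)/Y(z)$. Also $|h|\le4/m$ and $\int h^2d\tilde N\le8/m$. Use (A4) with $x=\eta^2m/144$. The resulting deviation is at most $\eta/2\le\log(1+\eta)$. □

**Lemma 4.** *Let $x\ge1$, $b>0$, $m=600x$ and $v=E\{\min(\Omega,b)^2\}$. Put $\chi(z)=I\{z\le z_m,\ \omega(z)\le b\}$ and*

$$
\hat\tau_k^\chi=\sum_j\chi(Z_j)w_j\xi_j,\qquad \tau_k^\chi=E\{\chi(Z)\Omega a_Z(U)\}.
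$$

*With probability at least $1-10e^{-x}$,*

$$
|\hat\tau_k^\chi-\tau_k^\chi|\le K\{(vx/n)^{1/2}+bx/n\}.
$$

*Proof.* If $m>n$, then $\chi=0$, so assume $m\le n$. Let $\mathcal E$ be the event on which (A6) holds with $\eta=1/2$ and

$$
\sum_j\min(\Omega_j,b)^2\le2nv+b^2x,\qquad \int_{z_m}^\infty Y(z)\,dz\le4m .
$$

By the exponential Markov inequality, each of these two inequalities fails with probability at most $e^{-x}$. For the first, use $e^u\le1+2u$ on $[0,1]$. For the second, the integral equals $\sum_j(Z_j-z_m)_+$, and $E\exp\{(Z-z_m)_+/2\}=1+m/n$. Hence $\mathrm{pr}(\mathcal E^c)\le6e^{-x}$.

Write $\chi_j=\chi(Z_j)$. On $\mathcal E$, if $Z_j\le z_m$, then $Y_j\ge m/2$ and $\tilde w_j=\Omega_jQ(Z_j-)e^{-Z_j}/Y_j\le3\Omega_j/n$. Therefore

$$
\sum_j\chi_j\tilde w_j^2\le\sigma^2,\qquad \sigma^2=9(2v/n+b^2x/n^2).
$$

It suffices to bound the error by $K\sigma x^{1/2}$. Decompose it as $J_1+J_2+J_3$, where

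$$
J_1=\sum_j\chi_j(w_j-\tilde w_j)\xi_j,\qquad
J_2=\sum_j\chi_j\tilde w_j\{\xi_j-a_{Z_j}(U_j)\},
$$

$$
J_3=\sum_j\chi_j\tilde w_ja_{Z_j}(U_j)-\tau_k^\chi .
$$

*The term $J_1$.* By (A1) and the Cauchy–Schwarz inequality, on $\mathcal E$,

$$
|J_1|\le\sum_j\chi_j\tilde w_j/Y_j\le\sigma\Big(\sum_{l\ge2}l^{-2}\Big)^{1/2}\le\sigma .
$$

*The term $J_2$.* For a bounded function $g$, the function $\bar g(z)=E\{g(U)\mid Z>z\}$ is absolutely continuous, with $\bar g'(z)=\bar g(z)-\int g(u)\,d\Pi_z$. Differentiate $\sum_{Z_i\le z}g(U_i)+Y(z+)\bar g(z)$ and integrate over $(z_0,\infty)$. This yields the pathwise identity

$$
\sum_{i:Z_i>z_0}g(U_i)-Y(z_0+)\bar g(z_0)=\int_{z>z_0}\{g(u)-\bar g(z)\}\,dM .
$$

Apply it with $z_0=Z_j$ and $g=\mathrm{sgn}(\cdot-U_j)$. Then $J_2=\int h_2\,dM$, where

$$
h_2(z,u)=\sum_{j:Z_j<z}c_j\{\mathrm{sgn}(u-U_j)-a_z(U_j)\},\qquad
c_j=\frac{\chi_j\tilde w_j}{Y_j-1}\le\frac{2\chi_j\tilde w_j}{Y_j}.
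$$

The function $h_2$ is predictable. On $\mathcal E$,

$$
|h_2|\le2\sum_jc_j\le4\sigma\Big(\sum_{l\ge m/2}l^{-2}\Big)^{1/2}\le K\sigma x^{-1/2}.
$$

Also on $\mathcal E$, for $z\le z_m$ we have $\int_z^\infty Y\le3ne^{-z}/2+4m\le11Y(z)$. Hence

$$
\int h_2^2\,d\tilde N\le44\sum_{i,j}c_ic_j\min(Y_i,Y_j)
\le352\sum_{i,j}\frac{\chi_i\tilde w_i\,\chi_j\tilde w_j}{Y_i+Y_j}\le352\pi\sigma^2 .
$$

The last step is Hilbert's inequality, $\sum_{i,j\ge1}u_iu_j/(i+j)\le\pi\sum_iu_i^2$ (Hardy et al., 1952, Theorem 315). By (A4), $|J_2|\le K\sigma x^{1/2}$ on $\mathcal E$, outside an event of probability at most $2e^{-x}$.

*The term $J_3$.* Let $D(z)=E\{\chi(Z)\Omega a_Z(U)I(Z>z)\}$. This function is absolutely continuous, with $D(0)=\tau_k^\chi$ and $D(z_m)=0$. Moreover,

$$
|D(z)|\le\min\{G(z)/4,\ be^{-z}\}\le e^{-z}\min\{\omega(z),b\}.
$$

On $\mathcal E$, the compensator of the sum in $J_3$ equals

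$$
-\int_0^{z_m}Q(z-)\,dD(z)=\tau_k^\chi+\int_0^{z_m}D\,dQ .
$$

Since $Y(z_m)\ge300$ on $\mathcal E$, equation (A2) holds without an extra jump on $[0,z_m]$. Thus $J_3=\int h_3\,dM$ on $\mathcal E$, with the predictable function

$$
h_3=I(z\le z_m)\frac{\delta Q(z-)}{Y(z)}\Big\{\tfrac12\chi(z)G(z)a_z(u)-2D(z)\Big\}.
$$

On $\mathcal E$ we have $|h_3|\le9\delta\min\{\omega(z),b\}/n$, and hence $\int h_3^2\,d\tilde N\le122v/n$. By (A4), $|J_3|\le K\{(vx/n)^{1/2}+bx/n\}$ on $\mathcal E$, outside an event of probability at most $2e^{-x}$. Adding the three bounds proves the lemma. □

*Proof of Theorem 1.* (i) Put $y=x/n$ and take $b=1/\lambda_y$ in Lemma 4. By (A5), the bound in that lemma is at most $Kr(y)$, and

$$
0\le\tau_0-\tau_0^\chi\le E\{\Omega I(\Omega>b)\}+bm/n\le607r(y).
$$

Because $|\xi_j|\le1$ and $|a_z|\le1$, we have $|\hat\tau_k-\hat\tau_k^\chi|\le\hat\tau_0-\hat\tau_0^\chi$ and $|\tau_k-\tau_k^\chi|\le\tau_0-\tau_0^\chi$. It follows that

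$$
|\hat\tau_k-\tau_k|\le|\hat\tau_k^\chi-\tau_k^\chi|+|\hat\tau_0^\chi-\tau_0^\chi|+2(\tau_0-\tau_0^\chi)+(\hat\tau_0-\tau_0).
$$

Lemma 4 for the indices $k$ and 0 gives the tail bound.

By (A1), $\hat\tau_0\le1/4$, so $R_n=0$ when $\tau_0=1/4$. In general, (A1) and (A3) give $E\hat\tau_0\le\tau_0$, whence $ER_n\le E(\tau_0-\hat\tau_0)_+$. The tail bound for $k=0$, together with $r(x/n)\le xr(1/n)$, gives

$$
\mathrm{pr}\{(\tau_0-\hat\tau_0)_+>Kxr(1/n)\}\le20e^{-x}\qquad(x\ge1).
$$

Integration yields $ER_n\le Kr(1/n)$.

(ii) Let $L=\log(2|\mathcal B|)$ and use (i) with $x=uL$, $u\ge2$. By a union bound, the maximal error exceeds $Kur(L/n)+R_n$ with probability at most $20\cdot2^{-u}$. Integrate over $u$ and use $r(1/n)\le2r(L/n)$.

(iii) Take $b=1/(2\delta_0)$ and $1\le x\le n/600$ in Lemma 4. Then $\Omega\le b$ almost surely and $v\le b/4$. Only events with $Z>z_m$ are removed by $\chi$, so $|\tau_k-\tau_k^\chi|\le bm/n$.

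If $\mathrm{pr}(\Delta=1,Z>z_m)=0$, then $\hat\tau_k=\hat\tau_k^\chi$ almost surely. Otherwise $t(z_m)<\nu$, so

$$
m/n\ge\bar F_V\{t(z_m)\}\ge\delta_0\bar F\{t(z_m)\}\ge\delta_0G(z_m).
$$

In this case (A1) and (A6) give $|\hat\tau_k-\hat\tau_k^\chi|\le m/(n\delta_0)$. In both cases, with probability at least $1-14e^{-x}$,

$$
|\hat\tau_k-\tau_k|\le K[\{x/(n\delta_0)\}^{1/2}+x/(n\delta_0)].
$$

The error never exceeds $1/2$, so we may assume $\epsilon\le1/2$. Take $x$ to be a sufficiently small numerical multiple of $n\delta_0\epsilon^2$. If this makes $x<1$, the asserted bound is trivial for large $K$. □

### Proofs for the selection of the important set

*Proof of Theorem 2.* (i) Let $k\in\mathcal N$, and condition on $\mathcal O=\{(Z_i,\Delta_i):i\le n\}$. The $U_i=X_{ki}$ remain independent and identically distributed. Suppose first that they have no ties.

Let $\varrho_j$ be the rank of $U_j$ in $\{U_i:Z_i\ge Z_j\}$. These sequential ranks are in bijection with the orderings of the $U_i$. They are therefore independent, and $\varrho_j$ is uniform on $\{1,\dots,Y_j\}$. We have

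$$
n\hat\tau_k=\sum_j\hat\Omega_j\,\frac{Y_j+1-2\varrho_j}{Y_j}.
$$

The fraction is uniform on the midpoints of $Y_j$ equal subintervals of $[-1,1]$. Jensen's inequality on each subinterval gives

$$
E\{\exp(\pm n\lambda\hat\tau_k)\mid\mathcal O\}\le\exp\Big\{\sum_j\psi(\lambda\hat\Omega_j)\Big\}.
$$

If there are ties, break them with independent uniform variables. The original statistic is the conditional expectation of the new one, so the same bound holds. For uncensored data this is the classical large deviation calculation for Kendall's τ; see Sievers (1969) and Woodworth (1970).

Markov's inequality, optimized over $\lambda$, now yields $\mathrm{pr}\{|\hat\tau_k|>\hat r(y)\mid\mathcal O\}\le2e^{-ny}$. Take $y=n^{-1}\log(2p/d)$ and sum over $\mathcal N$.

(ii) Keep this $y$ and put $\lambda=\lambda_y$. By (A1), $\hat\Omega_j\le n\tilde w_jY_j/(Y_j-1)\le2n\tilde w_j$. Apply Lemma 3 with $\eta/8$ in place of $\eta$. For a sufficiently large $m$ depending only on $\eta$ and $\alpha$, with probability at least $1-\alpha/4$,

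$$
\hat\Omega_j\le\frac{1+\eta/8}{(1-\eta/8)(1-2/m)}\,\Omega_j\le(1+\eta)\Omega_j\qquad\text{whenever }Z_j\le z_m .
$$

If $m>n$, this statement is vacuous. Evaluate the ratio defining $\hat r$ at $\lambda/(1+\eta)$, and use $\psi(a)\le a$ for the remaining indices. On the same event,

$$
\hat r(y)\le(1+\eta)\Big\{r(y)+\frac1n\sum_j(g_j-Eg_j)\Big\}+2\sum_{j:Z_j>z_m}\tilde w_j,
$$

where $g_j=\psi(\lambda\Omega_j)/\lambda\in[0,\Omega_j]$.

Now take $b=1/\lambda_{1/n}$ and the corresponding $v$ in (A5). Splitting $g_j$ according to whether $\Omega_j\le b$ gives

$$
E\Big|\frac1n\sum_j(g_j-Eg_j)\Big|\le(v/n)^{1/2}+2E\{\Omega I(\Omega>b)\}\le17r(1/n).
$$

By (A3) and (A5), $E\sum_{Z_j>z_m}\tilde w_j\le(7+m)r(1/n)$. Two applications of Markov's inequality show that, with probability at least $1-3\alpha/4$,

$$
\hat r(y)\le(1+\eta)r(y)+K_{\eta,\alpha}r(1/n).
$$

By Theorem 1(ii), with probability at least $1-\alpha/4$, all active covariates have errors at most $K_\alpha r\{n^{-1}\log(2s)\}$. Since $r(1/n)\le2r\{n^{-1}\log(2s)\}$, the result follows. □

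*Proof of Theorem 3.* We tilt the rank of the failing subject within the population at risk. This is a censored counterpart of the limit of the Mallows model (Starr, 2009) and of the minimum information copula with given Kendall's τ (Sukeda & Sei, 2025). The last step is the standard strong converse argument of information theory (Wolfowitz, 1957).

*Construction.* Put $L=\log(p/d)$, $y=(1-\eta/2)L/n$ and $\lambda=\lambda_y$. Choose $B$, depending only on $\eta$, with $\psi'(B)\ge1-\eta/2$. Define

$$
\beta(t)=\min\Big\{\frac{\lambda\bar F(t)}{2S(t)},B\Big\},\qquad
\phi_t(u)=\exp[\beta(t)(1-2u)-\psi\{\beta(t)\}],
$$

with $\beta(t)=0$ where $S(t)=0$. Then $\phi_t$ is a density on $[0,1]$ with values in $[e^{-2B},e^{2B}]$. Let $\Phi_t$ be its distribution function and let $\Lambda=-\log\bar F$. For $\bar F(t)>0$, solve

$$
H_t(u)=u+\int_0^t[H_w(u)-\Phi_w\{H_w(u)\}]\,d\Lambda(w)\qquad(0\le u\le1).
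$$

On the time scale $\Lambda$, this is an ordinary differential equation. Its right side is measurable in time, has uniformly bounded first and second derivatives in the state, and vanishes at 0 and 1. It therefore has a unique solution, which is continuously differentiable in $u$ and satisfies $H_t(0)=0$ and $H_t(1)=1$. Differentiation in $u$ gives

$$
H_t'(u)=\exp\Big[\int_0^t\{1-\rho_w(u)\}\,d\Lambda(w)\Big],\qquad \rho_t(u)=\phi_t\{H_t(u)\}.
$$

Let $U$ be uniform on $[0,1]$ and, given $U=u$, let $T$ have hazard measure $\rho_t(u)\,d\Lambda(t)$. Then $\mathrm{pr}(T>t\mid U=u)=\bar F(t)H_t'(u)$. Integrating over $u$ shows that $T$ has distribution $F$ and that $H_t$ is the distribution function of $U$ given $T>t$. The joint density of $(U,T)$ with respect to $du\,dF(t)$ is $\phi_t\{H_t(u)\}H_t'(u)$. Thus, given $T=t$, the variable $H_t(U)$ has density $\phi_t$.

Under $P_k$, let $(X_{(k)},T)$ have this law. Let the other covariates be independent uniform variables, independent of this pair, and let $C$ be independent of everything else with survival function $S$. Let $P_0$ have the same marginals with all variables independent.

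*Signal.* The mean of $1-2u$ under $\phi_t$ is $\psi'\{\beta(t)\}$. Also $\psi'\{\min(a,B)\}\ge\psi'(B)\psi'(a)$, because $0\le\psi'\le1$. By Lemma 2, under $P_k$,

$$
\tau_k=\frac12\int_{\{S>0\}}\bar F\,\psi'(\beta)\,dF
=E[\Omega\psi'\{\min(\lambda\Omega,B)\}]
\ge(1-\eta/2)r(y)\ge(1-\eta)r(L/n).
$$

*Likelihood ratio.* For one observation $(X,V,\Delta)$, the likelihood ratio of $P_k$ to $P_0$ is $\rho_V(U)^\Delta H_V'(U)$, where $U=X_{(k)}$. Its logarithm is $W+A$, where

$$
W=\Delta\log\rho_V(U)-\int_0^V\rho_t(U)\log\rho_t(U)\,d\Lambda(t),\qquad
A=\int_0^Vg\{\rho_t(U)\}\,d\Lambda(t),
$$

and $g(\rho)=\rho\log\rho-\rho+1\ge0$. The following expectations are under $P_k$. Since $\int_0^1g\{\phi_t(u)\}\,du=\ell\{\beta(t)\}$,

$$
EA=\int S\,\ell(\beta)\,dF\le E\ell(\lambda\Omega)=y .
$$

The variable $W$ is a counting process martingale integral, with mean zero and

$$
EW^2=E\int_0^V\rho_t(U)\log^2\rho_t(U)\,d\Lambda(t)\le K_\eta EA .
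$$

Here we used $\rho\log^2\rho\le K_\eta g(\rho)$ on $[e^{-2B},e^{2B}]$. On the same interval, $g(\rho)\le K_\eta\rho$. Given $U$, $C$ and $T\ge t$, the variable $\int_t^T\rho_w(U)\,d\Lambda(w)$ is standard exponential. Hence

$$
EA^2=2E\int_0^Vg\{\rho_t(U)\}\int_t^Vg\{\rho_w(U)\}\,d\Lambda(w)\,d\Lambda(t)\le K_\eta EA .
$$

Consequently, the log likelihood ratio $\mathcal L_k$ of the whole sample has mean at most $(1-\eta/2)L$ and variance at most $K_\eta L$ under $P_k$.

*Change of measure.* Let $\mathcal E_k=\{k\in\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le d\}$. By Chebyshev's inequality,

$$
P_k(\mathcal E_k)\le P_k\{\mathcal L_k>(1-\eta/4)L\}+e^{(1-\eta/4)L}P_0(\mathcal E_k)
\le K_\eta/L+e^{(1-\eta/4)L}P_0(\mathcal E_k).
$$

Since $\sum_kP_0(\mathcal E_k)\le d=pe^{-L}$, the average of $P_k(\mathcal E_k)$ is at most $K_\eta/L+e^{-\eta L/4}$. The second term is at most $4/(\eta L)$, which proves the theorem. □

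*Proof of Corollary 1.* (i) A null covariate has $\tau_k=0$, so $s\le d$ throughout $\mathcal P(\epsilon,d)$. Fix $\alpha\in(0,1)$. By Lemma 2 and (2),

$$
r\{n^{-1}\log(2p/\alpha)\}\le r(n^{-1}\log p)+o(\epsilon),\qquad r\{n^{-1}\log(2s)\}=o(\epsilon).
$$

For small $\eta$ and large $n$, Theorem 2 therefore applies to $\hat{\mathcal M}_\alpha$, uniformly over the class. With probability at least $1-2\alpha$, this set contains $\mathcal M_\star$ and no null index. It then has at most $d$ elements, all ranked above every unselected covariate. Since $\alpha$ is arbitrary, (i) follows.

(ii) Here $r(n^{-1}\log p)/r\{n^{-1}\log(2d)\}\to\infty$. Lemma 2 then implies $\log p/\log(2d)\to\infty$, so $\log(p/d)\to\infty$. Subadditivity gives $r\{n^{-1}\log(p/d)\}\ge r(n^{-1}\log p)-o(\epsilon)$. For small $\eta$ and large $n$, the distributions of Theorem 3 belong to $\mathcal P(\epsilon,d)$, and the bound in that theorem tends to zero. □

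### Evaluation of the boundary for some censoring models

*Proof of Proposition 1.* Write $\Psi(\lambda)=E\psi(\lambda\Omega)$. Since $\lambda_y\to0$, for small $y$ the infimum in (1) may be restricted to any fixed neighbourhood of zero. We may thus replace $\Psi$ by an asymptotic equivalent at zero. For $A>0$ and $1<\theta\le2$, direct minimization gives

$$
\Psi(\lambda)\sim A\lambda^\theta\quad\Longrightarrow\quad r(y)\sim\theta A^{1/\theta}\{y/(\theta-1)\}^{1-1/\theta},
\tag{A7}
$$

$$
\Psi(\lambda)\sim A\lambda^2\log(1/\lambda)\quad\Longrightarrow\quad r^2(y)\sim2Ay\log(1/y).
\tag{A8}
$$

(i) As $a\downarrow0$, $\psi(a)/a^2$ increases to $1/6$. Monotone convergence gives $\Psi(\lambda)/\lambda^2\to\mathcal I/24$. If $\mathcal I<\infty$, apply (A7) with $\theta=2$. Otherwise, use $r^2(y)\ge4y\Psi(\lambda_y)/\lambda_y^2$.

(ii) For $a<3$, $\mathcal I=\int_0^1u^{2-a}du=1/(3-a)$. For $a\ge3$, a change of variable with $\theta=(a+1)/(a-1)$ gives

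$$
\Psi(\lambda)=\int_0^1u^a\psi(\lambda u^{1-a}/2)\,du=\frac{(\lambda/2)^\theta}{a-1}\int_{\lambda/2}^\infty\psi(u)u^{-\theta-1}du .
$$

If $a>3$, then $1<\theta<2$, the last integral has a finite limit, and (A7) applies. If $a=3$, then $\Psi(\lambda)\sim\lambda^2\log(1/\lambda)/48$, and (A8) applies.

(iii) With $t=c(1-u)$,

$$
\Psi(\lambda)=c\int_0^1u\,\psi\{\lambda\bar F(t)/(2u)\}f(t)\,du .
$$

The range $u\le\lambda$ contributes $O(\lambda^2)$, because $\psi(a)\le a$. On the remaining range use $\psi(a)=a^2/6+O(a^4)$; the remainder again contributes $O(\lambda^2)$. Thus

$$
\Psi(\lambda)=\frac{c\lambda^2}{24}\int_\lambda^1\bar F^2(t)f(t)\,\frac{du}u+O(\lambda^2)\sim\frac{cf(c)\bar F^2(c)}{24}\lambda^2\log(1/\lambda),
$$

and (A8) gives the result. □
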